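# OPTIMAL PRIORITY ASSIGNMENT WITHOUT RANDOMIZATION IN HEAVY TRAFFIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A discrete-time server is shared by $K+1$ classes with geometric service requirements, and a linear holding cost is to be minimized under hard constraints on the average line lengths. The known stationary solutions, beginning with the randomized *μc rule* of Nain and Ross, toss a coin. We ask whether the coin is needed. The arrivals are i.i.d. from slot to slot, have finite variance and satisfy a mild nondegeneracy condition.

Under an explicit heavy traffic condition, deterministic policies that observe only the current line lengths attain every point of the performance polytope exactly. Each feasible problem then has an optimal policy of this kind, whatever the number of constraints. At any load below one, the same holds if the policy may also use a finite counter, whose size does not depend on the constraints.

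In light traffic (two classes, thinned arrivals with finite fourth moments), a deterministic stationary optimum exists for only a vanishing fraction of the binding constraint values. For two classes with Bernoulli arrivals and unit services, we find the exact point at which the values attained by switching curves change from a Cantor set to an interval.

## KEYWORDS

Queueing Theory; Constrained Markov Decision Processes; Deterministic Policies; Conservation Laws; Self-Similarity.

## I. INTRODUCTION

Customers of classes $0,1,\ldots,K$, with $K\ge1$, share one server and an unlimited waiting room. Time is slotted, and $N_k(t)$ is the number of class-$k$ customers present when slot $t$ begins. If class $k$ is served in a slot, one of its customers leaves with probability $\mu_k\in(0,1]$. The arrivals of a slot join the lines at its end. They are independent of the services and form i.i.d. copies of a vector $A=(A_0,\ldots,A_K)$, whose components may be dependent. We assume finite second moments, $\lambda_k:=E[A_k]>0$, and

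$$\rho:=\sum_k\rho_k<1,\qquad \rho_k:=\lambda_k/\mu_k .$$

Given constants $c_k^j\ge0$, a policy $u$ and an initial state $n$, put

$$C_n^j(u):=\limsup_t\ t^{-1}E_n^u\Big[\sum_{s<t}\sum_kc_k^jN_k(s)\Big],\qquad j=0,\ldots,L .$$

The problem is to

$$\text{minimize } C_n^0(u)\quad\text{subject to}\quad C_n^j(u)\le\alpha_j,\quad j=1,\ldots,L, \tag{1.1}$$

over all policies, including those that randomize, idle or use the past.

Nain and Ross [11] solved (1.1) for a single constraint, placed on the class-0 line. Their policy tosses a biased coin in each slot to choose between two static priority rules. Randomization also appears in the solution for several constraints by Ross and Chen [13], and in the threshold policies of Girard, Green, Lewis and Xie [9]. It can be avoided by enlarging the controller's information, through time sharing [2] or, in related models, through elapsed waiting times [7].

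The general theory limits the number of randomizations in a stationary policy to the number of constraints [1]. It removes them altogether for *atomless* models (Feinberg and Piunovskiy [8]; see also [6]). That theory does not apply to a queue, whose state space is countable.

We ask whether a *pure* policy can be exactly optimal. By this we mean a nonidling policy whose choice is a deterministic function of the current line lengths. To state the answer, let

$$p:=P(A=0),\qquad a:=\min_kP(A_k\ge1),$$

$$\kappa_{kl}:=E[A_kA_l]+\lambda_k\lambda_l(2-\mu_k-\mu_l),\qquad \kappa:=\min\{1,\min_{k\ne l}\kappa_{kl}\}.$$

Note that $p\ge1-\rho>0$. *We assume throughout that $\kappa>0$.* This excludes only a pair of classes that both have unit services and never arrive together.

Our main result is that if

$$1-\rho\ \le\ \frac{\kappa\,p\,a^2}{3(K+1)}, \tag{1.2}$$

then the performance vectors of the pure policies fill the entire convex hull of those of the static priority rules. Every feasible problem (1.1) then has a pure optimal policy. For independent geometric arrivals with rates bounded away from zero, (1.2) holds at all loads close enough to one. We know of no earlier result that removes both randomization and memory from this problem.

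The policy is described by an infinite word whose letters are priority rules. Each letter sets one customer aside, and the remaining customers form a copy of the original queue, governed by the rest of the word. A target performance vector is expanded into letters much as a real number is expanded into digits.

Section II gives the busy period identities that we need, and Section III proves the main result. Section IV treats a single constraint, where the policy is a switching curve, and shows that neither numerical example of [11] needs a coin. Section V describes what remains true, and what fails, in lighter traffic.

## II. BUSY PERIOD BEHAVIOR

Let $S:=\mathbf N^{K+1}\setminus\{0\}$, let $e_k$ be the unit vectors, and put $|n|:=\sum_k n_k$. Write $I$ for the set of all classes. For $J\subseteq I$ and a vector $y$, put

$$y_J:=\sum_{k\in J}y_k,\qquad w_J(n):=\sum_{k\in J}n_k/\mu_k,\qquad w:=w_I .$$

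A pure policy is a map $f:S\to I$ with $n_{f(n)}\ge1$. It is *static* if it serves the nonempty class that stands highest in a fixed ranking. The initial segments of that ranking are its *top sets*.

We couple all policies by drawing each customer's geometric requirement on arrival, hidden from the controller, and serving each class in order of arrival. The time $\tau:=\min\{t\ge0:N(t)=0\}$ is then the same for all pure policies. It is the time at which the unfinished work reaches zero, and this work is a random walk with steps at least $-1$ and of mean $\rho-1$. Hence

$$E_n\tau=w(n)/(1-\rho).$$

Moreover $E\tau^m<\infty$ whenever $E|A|^m<\infty$ [10, Chapter 3], whether $N(0)$ is fixed or distributed as $A$. Also $|N(t)|\le\tau$ for $t\le\tau$.

For pure $f$, define

$$U^f\varphi(n):=E_n^f\sum_{t<\tau}\varphi(N(t)),\qquad H_k^f:=U^f(n_k/\mu_k),\qquad H^f:=(H_0^f,\ldots,H_K^f).$$

Let $\varphi$ be a polynomial of degree at most two with $\varphi(0)=0$, and let $\Delta\varphi(n):=E_n^f\varphi(N(1))-\varphi(n)$ be its drift. Optional stopping and domination by a multiple of $\tau^2$ give

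$$\varphi+U^f(\Delta\varphi)=0. \tag{2.1}$$

Taking $\varphi=n_k$, we see that the mean time devoted to class $k$ does not depend on $f$:

$$T_k(n):=U^f\mathbf 1(f=k)(n)=\frac{n_k}{\mu_k}+\frac{\rho_k\,w(n)}{1-\rho}. \tag{2.2}$$

Define the quadratic polynomials

$$b_J(n):=\frac{w_J(n)^2+E[w_J(A)^2]\,E_n\tau+\sum_{k\in J}(\mu_k^{-1}-2\rho_J)\,T_k(n)}{2(1-\rho_J)} .$$

For a measure $\nu$ on $S$, write $\nu\varphi:=\sum_n\nu(n)\varphi(n)$. The next theorem is the classical description of the achievable region [4], [14], in a form that allows an arbitrary initial measure.

**Theorem 2.1.** *For each pure $f$ and each $J\subseteq I$,*

$$H_J^f=b_J+(1-\rho_J)^{-1}\,U^f\big(w_J\mathbf 1(f\notin J)\big). \tag{2.3}$$

*If $\nu b_I<\infty$, then the set*

$$\mathcal P(\nu):=\{y:\ y_I=\nu b_I,\ \ y_J\ge\nu b_J\text{ for all }J\}$$

*contains every $\nu H^f$, and is the convex hull of the vectors $\nu H^g$ with $g$ static.*

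**Proof.** The drift of $w_J^2$ is

$$-2(1-\rho_J)w_J+2w_J\mathbf 1(f\notin J)+E[w_J(A)^2]+\sum_{k\in J}(\mu_k^{-1}-2\rho_J)\mathbf 1(f=k).$$

So (2.3) follows from (2.1). In particular $H^f_J\ge b_J$, with equality if $J=I$, or if $f$ is static with top set $J$. It follows that $0\le b_J\le b_I$ and $\nu H^f\in\mathcal P(\nu)$.

Given $c\in\mathbf R^{K+1}$, let $g$ rank the classes by decreasing $c_k$. By summation by parts, $c\cdot y$ is a multiple of $y_I$ plus a nonnegative combination of the $y_J$ over the top sets of $g$. Thus $\nu H^g$ minimizes $c\cdot y$ on $\mathcal P(\nu)$. Since $c$ is arbitrary, the last assertion follows. ∎

An empty slot is followed by a state distributed as $A$, and empty slots recur with mean spacing $1/(1-\rho)$. Put $\nu_0(n):=(1-\rho)P(A=n)$ for $n\in S$. By the renewal reward theorem, from any initial state the time averages of $E[N_k(t)]/\mu_k$ converge to the components of

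$$x(f):=\nu_0H^f .$$

We call $\mathcal P:=\mathcal P(\nu_0)$ the *performance polytope*.

If two pure policies agree on $\{|n|\le m\}$, their busy periods coincide on the event $\{\tau\le m\}$. Therefore

$$\|x(f)-x(f')\|\le\delta_m\quad\text{if } f=f' \text{ on }\{|n|\le m\}, \tag{2.4}$$

where $\delta_m$ is a constant multiple of $E[\tau^2\mathbf 1(\tau>m)]$, with $N(0)$ distributed as $A$. In particular $\delta_m\to0$.

**Theorem 2.2.** *For any policy $u$ and initial state $n$, the time averages of $E_n^u[w_J(N(t))]$ have lower limit at least $\nu_0b_J$. Moreover, some $x\in\mathcal P$ satisfies $C_n^j(u)\ge\sum_kc_k^j\mu_kx_k$ for all $j$.*

**Proof.** On each sample path, the unfinished work of the classes in $J$ is least under a static policy with top set $J$. Because the requirements are memoryless, its expectation is $E[w_J(N(t))]$. This proves the first assertion.

Let $y\in[0,\infty]^{K+1}$ be a subsequential limit of the time averages of $(E[N_k(t)]/\mu_k)_k$, and truncate its components at $\nu_0b_I$. Then $y_J\ge\nu_0b_J$ for all $J$. Summation by parts gives $c\cdot y\ge\min_{x\in\mathcal P}c\cdot x$ for every $c\ge0$. By the separation theorem, $y\ge x$ for some $x\in\mathcal P$. ∎

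## III. THE STRUCTURE OF THE DETERMINISTIC POLICY

Let $g$ be static, let $i$ be its lowest class, and put

$$D:=e_i+S=\{n:\ n_i\ge1,\ n\ne e_i\}.$$

For pure $f$, define the pure policy

$$(g*f)(n):=\begin{cases}f(n-e_i),&n\in D,\\ g(n),&n\notin D.\end{cases}$$

Thus one class-$i$ customer, when there is one, is kept until last, and $f$ is applied to the others. Note that $g*g=g$. For a function $\varphi$ on $S$, let $\tilde\varphi(n):=\varphi(n-e_i)$ on $D$, and $\tilde\varphi:=0$ elsewhere.

**Theorem 3.1.** *There is a nonnegative matrix $M_g$ on $S$ such that, for all pure $f$ and all $\varphi\ge0$,*

$$U^{g*f}\tilde\varphi=M_gU^f\varphi . \tag{3.1}$$

*Moreover $M_gb_I\le b_I$, and*

$$H^{g*f}-H^g=M_g(H^f-H^g). \tag{3.2}$$

**Proof.** Under $g*f$, while $N\in D$ the process $N-e_i$ evolves as the original queue does under $f$. Every sojourn in $D$ therefore ends at the single state $e_i$. Outside $D$ the policy is $g$. Hence the states visited outside $D$, together with the first states of the sojourns, have a joint law that does not depend on $f$.

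Let $M_g(n,m)$ be the mean number of sojourns before $\tau$ that begin at $e_i+m$, given $N(0)=n$. A sojourn beginning at time 0 is counted. The strong Markov property gives (3.1).

Now write

$$n=(n-e_i)\mathbf 1_D+e_i\mathbf 1_D+n\mathbf 1_{D^c},$$

divide component $k$ by $\mu_k$, and apply $U^{g*f}$. The first term gives $M_gH^f$. The second does not depend on $f$, by (3.1) with $\varphi=1$. Neither does the third, by the first paragraph. So $H^{g*f}-M_gH^f$ is nonnegative and independent of $f$. Summing its components gives $M_gb_I\le b_I$, and comparison with $f=g$ gives (3.2). ∎

The function $\Gamma_J^g:=H_J^g-b_J$ is the most that the classes in $J$ can gain by a departure from $g$. In heavy traffic, nearly all of this gain remains available after a customer has been set aside, whatever the initial state.

**Theorem 3.2.** *For each static $g$ and each $J$,*

$$M_g\Gamma_J^g\ge\theta\,\Gamma_J^g\ \text{ on } S,\qquad\text{where }\ \theta:=1-\frac{3(1-\rho)}{\kappa\,p\,a^2}.$$

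**Proof.** Write $M:=M_g$ and $U:=U^g$. By (2.3), $\Gamma_J^g$ is a nonnegative combination of the functions

$$G_{kl}:=U\big(n_k\mathbf 1(g=l)\big),\qquad l\text{ ranked above }k .$$

It suffices to prove $MG_{kl}\ge\theta G_{kl}$.

We first bound $G_{kl}$ from below. Class $k$ is served only when $n_l=0$, so the drift of $n_kn_l$ is

$$\lambda_ln_k+\lambda_kn_l+E[A_kA_l]-\mu_k\lambda_l\mathbf 1(g=k)-\mu_l(n_k+\lambda_k)\mathbf 1(g=l).$$

Apply (2.1), and use $Un_k\ge T_k$, $Un_l\ge T_l$ and $\mu_l\le1$. This gives

$$G_{kl}(n)\ge n_kn_l+E[A_kA_l]\,E_n\tau+\lambda_l(1-\mu_k)T_k(n)+\lambda_k(1-\mu_l)T_l(n).$$

By (2.2), $T_k(n)\ge\lambda_kE_n\tau$ and $\nu_0T_k=\rho_k\ge\lambda_k$. Also, the $\nu_0$-integrals of $n_kn_l$ and $E_n\tau$ are $(1-\rho)E[A_kA_l]$ and $\rho$. Hence

$$G_{kl}(n)\ge\frac{\kappa\,w(n)}{1-\rho},\qquad \nu_0G_{kl}\ge\kappa_{kl}. \tag{3.3}$$

Next consider the maximal stretches of time before $\tau$ during which $N_i=0$. A stretch begins either at time 0 or just after a service completion in state $e_i$. Each such completion empties the system with probability $p$, independently of the past. So the mean number of these completions is at most $1/p$, and the mean number that fail to empty the system is at most $(1-p)/p$. Consequently the mean number of stretches is at most $1/p$, and their initial values of $N_k$ have mean sum at most $n_k+\lambda_k/p$.

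A stretch ends no later than the next class-$i$ arrival, so its mean length is at most $1/a$. If it starts with $N_k=m$, the mean sum of $N_k$ over it is at most

$$\sum_{s\ge0}m(1-a)^s+\sum_{s\ge1}s\lambda_k(1-a)^{s-1}=\frac ma+\frac{\lambda_k}{a^2}.$$

Since $n_k\le w(n)$ and $\lambda_k<1\le w(n)$, we obtain

$$U\mathbf 1(n_i=0)\le\frac1{pa},\qquad U\big(n_k\mathbf 1(n_i=0)\big)\le\frac{3w}{pa^2}. \tag{3.4}$$

Suppose that $k\ne i$. Since $g(n-e_i)=g(n)$ on $D$, equation (3.1) with $f=g$ gives

$$G_{kl}-MG_{kl}=U\big(n_k\mathbf 1(n_i=0,\ g=l)\big).$$

By (3.3) and (3.4), this is at most $(1-\theta)G_{kl}$.

Suppose finally that $k=i$. Induction in (3.1) gives

$$M^mT_l=U\mathbf 1(n_i\ge m,\ g=l),\qquad\text{so that}\qquad G_{il}=\sum_{m\ge1}M^mT_l . \tag{3.5}$$

By (3.4), $T_l-MT_l\le1/(pa)$. By (2.2), $T_l\ge a/(1-\rho)$. Thus $MT_l\ge\theta T_l$. Applying $M^m$ and summing over $m\ge1$ completes the proof. ∎

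For a finite word $v=\sigma_1\cdots\sigma_m$ of static policies, put

$$v*f:=\sigma_1*(\cdots*(\sigma_m*f)),\qquad \nu_v:=\nu_0M_{\sigma_1}\cdots M_{\sigma_m}.$$

Each letter either decides the action or removes one customer from view, and a state with one customer never lies in $D$. So the restriction of $v*f$ to $\{|n|\le m\}$ does not depend on $f$. An infinite word $\sigma$ therefore defines a pure policy $f_\sigma$, whose action in state $n$ is read from the first $|n|$ letters.

We can now prove the main result.

**Theorem 3.3.** *Assume (1.2). Then each $x\in\mathcal P$ equals $x(f_\sigma)$ for some infinite word $\sigma$. In particular,*

$$\{x(f):\ f\text{ pure}\}=\mathcal P .$$

*If (1.1) is feasible, then some $f_\sigma$ is optimal for every initial state.*

**Proof.** By (1.2), $\theta\ge K/(K+1)$. Let $\nu b_I<\infty$ and $y\in\mathcal P(\nu)$. We claim that for some static $g$,

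$$y':=y-\nu H^g+\nu M_gH^g\ \in\ \mathcal P(\nu M_g). \tag{3.6}$$

All terms are finite because $M_gb_I\le b_I$.

The polytope $\mathcal P(\nu)$ has dimension at most $K$. By Theorem 2.1 and Carathéodory's theorem, $y$ is a convex combination of at most $K+1$ vectors $\nu H^g$. Choosing $g$ with the largest weight, we may write

$$y=\frac{\nu H^g+Kz}{K+1},\qquad z\in\mathcal P(\nu).$$

For every $J$, Theorem 3.2 then gives

$$y'_J-\nu M_gb_J=\frac K{K+1}(z_J-\nu H_J^g)+\nu M_g\Gamma_J^g\ \ge\ \Big(\theta-\frac K{K+1}\Big)\nu\Gamma_J^g\ \ge\ 0 .$$

For $J=I$ both terms of the middle expression vanish. This proves (3.6).

Start from $\nu_0$ and $y_0:=x$, and apply (3.6) repeatedly. We obtain a word $\sigma$ and vectors $y_m\in\mathcal P(\nu_v)$, where $v=\sigma_1\cdots\sigma_m$. By (3.2), each step satisfies

$$\nu H^{g*f}-y=\nu M_gH^f-y'$$

for all pure $f$. Hence, by induction,

$$x(v*f)-x=\nu_vH^f-y_m .$$

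Now $y_m$ is a convex combination of the vectors $\nu_vH^g$ with $g$ static. So $x$ is the same convex combination of the vectors $x(v*g)$. By (2.4), each of these is within $\delta_m$ of $x(f_\sigma)$. Letting $m\to\infty$ gives $x=x(f_\sigma)$.

Finally, consider the linear program

$$\text{minimize }\sum_kc_k^0\mu_kx_k\quad\text{over } x\in\mathcal P\text{ with }\sum_kc_k^j\mu_kx_k\le\alpha_j,\quad j=1,\ldots,L. \tag{3.7}$$

By Theorem 2.2, it is feasible if (1.1) is, and its value is a lower bound for (1.1). A policy $f_\sigma$ that attains a solution of (3.7) is therefore optimal. ∎

**Remark 3.1.** The use of the largest Carathéodory weight is borrowed from Sorin's argument for discounted repeated games [15]. There the successive choices are made at successive times. Here they are made at successive depths of the queue, which keeps the policy stationary, and $M_g$ takes the place of the discount factor.

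## IV. THE OPTIMAL SWITCHING CURVE

Condition (1.2) is not intended to be sharp. With a single constraint, we can treat much lower loads.

When $L=1$ and (3.7) is feasible, it has a solution on an edge of $\mathcal P$. Each edge joins the vectors of two static policies that differ by the exchange of two adjacent classes. Indeed, the linear functions minimized exactly on a given edge form a cone of dimension $K$ in $\mathbf R^{K+1}$. One of them therefore has at most one pair of equal coefficients. By summation by parts, its minimizers form the segment between the two corresponding rankings.

Classes ranked below the pair may be deleted. If they keep their ranks, they do not affect the other classes, and by (2.3) their own means do not depend on how the pair is scheduled. So we assume that the pair consists of classes 0 and 1 and is ranked last. Let $g_i$ be the one of the two policies whose lowest class is $i$, and write $M_i:=M_{g_i}$.

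Let $\sigma$ be a word in $g_0$ and $g_1$, and let $s(m)$ count the occurrences of $g_0$ among its first $m$ letters. The policy $f_\sigma$ gives priority to classes $2,\ldots,K$. When these are absent, induction on $n_0+n_1$ shows that it

$$\text{serves class 0 if and only if }\ n_0>s(n_0+n_1-1).$$

We call $f_\sigma$ a *switching curve policy*. Its curve is the lattice path $(s(m),\,m-s(m))$, $m\ge0$.

Put

$$R:=H_0^{g_0}-H_0^{g_1}=H_1^{g_1}-H_1^{g_0},\qquad d_i:=\mu_i(1-\rho+\rho_{1-i}).$$

Apply (2.3) to $g_i$ with $J=I\setminus\{1-i\}$, and then use (3.5). With $G_{i,1-i}$ computed under $g_i$, this gives

$$d_iR=G_{i,1-i}=\sum_{m\ge1}M_i^mT_{1-i},\qquad i=0,1. \tag{4.1}$$

**Theorem 4.1.** *Suppose that*

$$\frac{M_0T_1}{d_0}+\frac{M_1T_0}{d_1}\le R\quad\text{on }S. \tag{4.2}$$

*Then switching curve policies attain every point of the segment from $x(g_1)$ to $x(g_0)$.*

**Proof.** By Theorem 2.1, the vector of a switching curve policy lies on this segment, so it is determined by its component $x_0$. For a finite word $v$, let

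$$\Lambda(v):=[\,x_0(v*g_1),\ x_0(v*g_0)\,].$$

By (3.2), this interval has length $\nu_vR$. Since $g_i*g_i=g_i$, it shares its left endpoint with $\Lambda(vg_1)$ and its right endpoint with $\Lambda(vg_0)$.

By (4.1), $M_iR=R-M_iT_{1-i}/d_i\le R$. So both of these intervals lie in $\Lambda(v)$. Under (4.2) their lengths add up to at least $\nu_vR$, so they cover it.

We may therefore choose letters one at a time, keeping the target value in $\Lambda(v)$. By (2.4), the intervals shrink to $x_0(f_\sigma)$. ∎

**Remark 4.1.** The two numerical examples of [11] have $K=1$, independent geometric arrivals, and loads $0.7$ and $0.9$. The Appendix verifies (4.2) for both. In these examples a switching curve is thus exactly optimal for every feasible constraint value.

For Bernoulli arrivals and unit services, the curve can be written down. When $K=1$, define the *position* $\pi(f)\in[0,1]$ of a pure policy by

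$$x(f)=(1-\pi(f))\,x(g_1)+\pi(f)\,x(g_0).$$

**Theorem 4.2.** *Let $K=1$, $\mu_0=\mu_1=1$ and $A\in\{0,1\}^2$. Put $r:=P(A=(1,1))/P(A=0)$, which lies in $(0,1)$. Then*

$$\pi(f_\sigma)=(1-r)\sum_{m\ge1}r^{m-1}\mathbf 1(\sigma_m=g_0). \tag{4.3}$$

*Hence switching curves attain all positions if and only if $r\ge1/2$. For $r<1/2$ they attain a Cantor set of dimension $\log2/\log(1/r)$. For $r<(5-\sqrt{17})/4$, no pure policy has position $1/2$.*

**Proof.** From $e_0$ or $e_1$ the next state is $A$. So $x(f)=(1-\rho)(H^f(e_k)-e_k)$ for both values of $k$.

Under $g_i*f$ started at $e_k$, every sojourn in $D$ begins at $e_0+e_1$. The number of sojourns is distributed as the number of batches $(1,1)$ that precede the first empty batch, and this has mean $r$. Thus $M_i(e_k,\cdot)$ is the mass $r$ at $e_{1-i}$. Equation (3.2) becomes

$$\pi(g_1*f)=r\,\pi(f),\qquad \pi(g_0*f)=1-r+r\,\pi(f).$$

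Iteration and (2.4) give (4.3). The images of $[0,1]$ under these two maps cover it when $r\ge1/2$. Otherwise they are disjoint, and the maps generate the usual Cantor set of ratio $r$.

For the last assertion, let $Y$ be the state after the service of a slot and before its arrivals. Then $|Y|$ is a birth and death chain with equilibrium probabilities $(1-r)r^m$. In equilibrium $Y_0=0$ under $g_1$ and $Y_1=0$ under $g_0$. Therefore $\pi(f)=E[Y_0]/E|Y|$, where $E|Y|=r/(1-r)$.

Suppose that $f(1,1)=0$. A sojourn of $|Y|$ at level 1 that is entered from below is then spent entirely at $Y=e_1$. Such sojourns account for the fraction $1/(1+r)$ of the time at level 1. Hence

$$1-\pi(f)\ge\frac{(1-r)^2}{1+r}.$$

If $f(1,1)=1$, the same bound holds for $\pi(f)$. The bound exceeds $1/2$ when $r<(5-\sqrt{17})/4$. ∎

**Remark 4.2.** By (4.3), for $r\ge1/2$ an optimal curve is obtained by expanding the normalized constraint value in base $1/r$, as in Rényi [12]. For independent classes with equal rates, $r=\rho^2/(2-\rho)^2$. Pure policies then attain every position when $\rho\ge2\sqrt2-2\approx0.828$, and miss the midpoint when $\rho\le0.63$. We have not determined what general pure policies attain at the loads in between.

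## V. LIGHTER TRAFFIC

We return to the general model. When (1.2) fails, a finite counter can still replace the coin. We say that $f_1,\ldots,f_m$ are used *in rotation* if the controller passes cyclically to the next one at each slot in which the system is empty.

**Theorem 5.1.** *For each system with $\rho<1$ and $\kappa>0$, there is an integer $m$ such that every point of $\mathcal P$ is attained by $m$ pure policies used in rotation. Every feasible problem (1.1) has an optimal policy of this form.*

**Proof.** All cycles between empty slots have the same mean length. So a rotation attains the plain average of the vectors $x(f_j)$.

Consider first an edge, in the notation of Section IV. By (3.4), $T_{1-i}-M_iT_{1-i}$ is bounded, while $T_{1-i}(n)\to\infty$ as $|n|\to\infty$. Also $M_iT_{1-i}>0$ everywhere, since it is the largest term of the sum in (3.5), and that sum is positive by (3.3). Hence $M_iT_{1-i}\ge\eta T_{1-i}$ for some $\eta>0$ and both $i$. By (4.1),

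$$\eta R\le M_iR\le R .$$

Fix an integer $h\ge1$ with $(h+1)\eta\ge1$, and a target value $\xi$ for $x_0$. We grow $h$ words, initially empty, while maintaining two properties:

i) $h\xi\in\Lambda(v_1)+\cdots+\Lambda(v_h)$;

ii) each of these intervals is at least $\eta$ times as long as the longest.

At each step, extend the word whose interval is longest, of length $\ell$ say. Its two subintervals leave a gap of length at most $(1-2\eta)\ell$, if they leave one at all. The other intervals add up to an interval of length at least $(h-1)\eta\ell\ge(1-2\eta)\ell$. So one of the two extensions preserves i). The new length lies in $[\eta\ell,\ell]$, so ii) is preserved as well.

Some word grows without bound, so by (2.4) and ii) all the interval lengths tend to zero. A finite word has an interval of positive length, so all the words become infinite. Thus $\xi$ is the average of $h$ values $x_0(f_\sigma)$. There are finitely many edges, and we take one $h$ that serves for all.

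Next, a point inside a face of dimension at least two is the midpoint of two points on the boundary of that face. To see this, turn a chord through the point by half a revolution, and observe that the difference between the lengths of its two parts changes sign. By induction on the dimension, each point of $\mathcal P$ is the average of $2^{K-1}$ points on edges. We may take $m=2^{K-1}h$. Optimality follows from (3.7) as before. ∎

**Remark 5.1.** The interval argument is of the kind used for sums of Cantor sets [3]. Dobbins [5] has shown that each point of a $K$-dimensional polytope is the average of $K$ points on its edges. This reduces $m$ to $Kh$.

The counter cannot always be removed. Consider the problem of [11]: minimize the long-run average of $\sum_{k\ge1}c_kN_k$ subject to $V\le\alpha$, where $V$ is the long-run average of $N_0$. Assume that $c_1>0$ and that $\mu_1c_1<\mu_kc_k$ for $k\ge2$. Let $g_0$ and $g_1$ be as in Section IV, with classes $2,\ldots,K$ ranked by the *μc rule*.

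**Theorem 5.2.** *Suppose that $E|A|^4<\infty$. Thin the arrivals by keeping each customer of classes 0 and 1 independently with probability $\varepsilon\in(0,1]$. In the thinned system, let*

$$\alpha=(1-q)V(g_1)+qV(g_0).$$

*There is a constant $B$, independent of $\varepsilon$, with the following property. If $B\varepsilon<q<1-B\varepsilon$, then no deterministic stationary policy, idling or not, is optimal from the empty state.*

**Proof.** Let $0<q<1$, and let $f$ be deterministic, stationary and optimal from the empty state. Put $\gamma:=\mu_1c_1/\mu_0$ and $J^*:=\{2,\ldots,K\}$.

The function $\gamma n_0+\sum_{k\ge1}c_kn_k$ is a nonnegative combination of the $w_J$ over the top sets common to $g_0$ and $g_1$. The coefficient of $w_I$ is positive, and so is that of $w_{J^*}$ when $K\ge2$. The point $(1-q)x(g_1)+qx(g_0)$ is attainable by Theorem 5.1. It has $V=\alpha$, and it meets the lower bound of Theorem 2.2 for each of these sets. Comparing $f$ with it, we find that $V(f)=\alpha$, and that $f$ meets these lower bounds for $I$ and $J^*$.

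We claim that $f$ does not idle in any nonempty state reachable from 0. Otherwise, let such a state be reachable in $h$ steps. Let $W_f$ and $W$ be the unfinished work under $f$ and under a pure policy, so that $W_f\ge W$. Suppose that $W(t)=0$. Then either $W_f(t)\ge1$, or both systems are empty and, with a fixed positive probability, $f$ idles with work present at time $t+h$. In the latter event $W_f-W\ge1$ at time $t+h$ or $t+h+1$.

Since $P(W(t)=0)$ has time average $1-\rho$, the time averages of $E[W_f-W]$ have a positive lower limit. This contradicts the preceding paragraph. We may therefore take $f$ to be pure. By (2.3), it almost surely serves classes 0 and 1 only when the classes of $J^*$ are absent.

Let $i:=f(e_0+e_1)$. By (2.3) with $J=I\setminus\{1-i\}$, and by (4.1),

$$\min(q,1-q)\le\frac{x_i(f)-x_i(g_{1-i})}{\nu_0R}=\frac{\nu_0U^f\big(n_i\mathbf 1(f=1-i)\big)}{\nu_0G_{i,1-i}} . \tag{5.1}$$

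Thinning multiplies $\kappa_{01}$ by $\varepsilon^2$. So by (3.3) the last denominator is at least $\bar\kappa\varepsilon^2$, where $\bar\kappa$ is the value of $\kappa$ before thinning.

By the choice of $i$, only states with $n_0+n_1\ge3$ contribute to the numerator. Let $\bar\tau$ be the busy period of the unthinned system started from $A$. It is at least as long as the thinned one, and it contains at most $\bar\tau$ customers. Let $X$ count those among them that belong to class 0 or 1 and are kept. Given the unthinned system, $X$ is binomial with at most $\bar\tau$ trials and success probability $\varepsilon$. The numerator is therefore at most

$$E[\bar\tau X\mathbf 1(X\ge3)]\le E[\bar\tau X(X-1)(X-2)]\le\varepsilon^3E[\bar\tau^4].$$

The theorem follows from (5.1), with $B:=E[\bar\tau^4]/\bar\kappa$. ∎

**Remark 5.2.** For $K=1$, Theorem 5.2 is a light traffic result. For $K\ge2$, the classes that are not thinned may carry a load arbitrarily close to one. In that case (1.2) cannot be replaced by a condition $\rho\ge\rho^*$ with $\rho^*<1$ depending only on $K$.

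## APPENDIX

We verify (4.2) for the two examples in Table 1 of [11]. Here $K=1$, and the arrivals are independent and geometric, so that $E[A_k^2]=\lambda_k+2\lambda_k^2$. We have $R=b_I-b_{\{0\}}-b_{\{1\}}$ and $d_i=\mu_i-\lambda_i$. Put

$$Q:=R-\frac{T_1}{d_0}-\frac{T_0}{d_1},\qquad z_i:=U^{g_i}\mathbf 1(n_i=0)=T_{1-i}-M_iT_{1-i}.$$

Then (4.2) reads

$$Q+z_0/d_0+z_1/d_1\ge0. \tag{a.1}$$

The function $Q$ is a quadratic polynomial that vanishes at 0, and its second degree coefficients are nonnegative.

**The case $\lambda_0=\lambda_1=0.3$, $\mu_0=0.5$, $\mu_1=1$.** The formulas of Section II give $R(e_0)=1473/7$ and $R(e_1)=684/7$. It follows that $Q(e_0)=1123/7$ and $Q(e_1)=484/7$. Since $Q(n)\ge n_0Q(e_0)+n_1Q(e_1)$, inequality (a.1) holds.

**The case $\lambda_0=0.4$, $\lambda_1=0.3$, $\mu_0=\mu_1=1$.** Now $R(e_0)=R(e_1)=176/63$, and

$$63\,Q(n)=105\binom{n_0}2+120\binom{n_1}2+210\,n_0n_1-139\,n_0-154\,n_1 .$$

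Inequality (a.1) becomes $63Q+105z_0+90z_1\ge0$.

Fix $i$, and put $l:=1-i$, $a_i:=\lambda_i/(1+\lambda_i)$ and $\zeta_i:=z_i(e_i)$. Let $\beta_l$ be the probability that the system, started at $e_l$, empties before any class-$i$ arrival. Conditioning on the first slot shows that $\beta_l$ is the root in $(0,1)$ of

$$\beta\,(1+\lambda_i)\big(1+\lambda_l(1-\beta)\big)=1 .$$

If $n_i\ge1$, then under $g_i$ the process visits $e_i$ before $N_i$ vanishes, so $z_i(n)=\zeta_i$. If $n_i=0$, the first stretch with $N_i=0$ ends by a class-$i$ arrival with probability $1-\beta_l^{n_l}$. By Wald's identity its mean length is $(1-\beta_l^{n_l})/a_i$. Hence

$$z_i(n)=(1-\beta_l^{n_l})(a_i^{-1}+\zeta_i)\ \ge\ z_i(e_l)=1+\zeta_i .$$

The last equality holds because both $e_l$ and $e_i$ lead to the state $A$. It also determines

$$\zeta_i=\frac{(1-\beta_l)/a_i-1}{\beta_l}.$$

Numerically, $\beta_0\approx0.68256$ and $\beta_1\approx0.64565$, so that $\zeta_0\approx0.3721$ and $\zeta_1\approx0.5502$. Thus $105\zeta_0+90\zeta_1>88$, and (a.1) follows from Table 1.

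| States | Minimum of $63Q$ | Lower bound on $105z_0+90z_1$ |
|---|---|---|
| $n_0,n_1\ge1$ | $-83$, at $(1,1)$ | $88$ |
| $n_1=0$ | $-173$, at $(2,0)$ | $178$ |
| $n_0=0$ | $-188$, at $(0,2)$ | $193$ |

*Table 1. Verification of (a.1) at load 0.7.*

As a check, in both examples $V(g_0)-V(g_1)=\mu_0(1-\rho)R(e_1)$. This gives $4.886$ and $0.838$, in agreement with the values reported in [11].
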